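# The Limits of Implicit Regularization in Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit regularization can be worth a great deal of data: on some least squares problems, ridge regression needs almost $n^2$ samples to match what SGD achieves with $n$. We ask whether a better optimizer, or a neural network, can gain more. For Gaussian least squares in any dimension, we make instance-based comparisons with the best *rotation-invariant* learner, which may be nonlinear and may be tuned with full knowledge of the instance. Suppose this learner reaches excess risk $\varepsilon\ge\sigma^2/n$ from $n$ samples, where $\sigma^2$ is the noise variance. We show: (1) tuned ridge regression, with negative penalties allowed, reaches risk $O(\varepsilon)$ from $O(n(1+\sigma^2/\varepsilon))=O(n^2)$ samples; (2) this order is necessary for ridge regression, and also for gradient descent and principal component regression; (3) one polynomial-time estimator, which knows nothing about the instance, needs only $O(n^{3/2}/\sqrt{\log n})$ samples, and no estimator improves on this order. The guarantees require no condition on the covariance spectrum or the signal-to-noise ratio.

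## 1 Introduction

The choice of training algorithm regularizes a model, often more effectively than an explicit penalty. Zou et al. [1] measured this effect in linear regression by *sample inflation*: how many samples does one algorithm need to match another on the same instance? They placed an instance-dependent upper bound for one algorithm next to a lower bound for the other, split the spectrum at the same point in both, and used extra samples to pay for the remaining variance. On a broad class of instances, SGD matches ridge regression with logarithmic inflation. On some of them, ridge regression needs a nearly quadratic sample size to match SGD.

Later work has added algorithms to the comparison. Gradient descent (GD) dominates ridge regression and is incomparable with SGD [2]. Principal component regression (PCR) dominates every monotone spectral filter [3]. These results do not limit what the next algorithm might gain, and they do not cover nonlinear learners such as neural networks. Finding optimal algorithms is left as a question in [2] even for noiseless and low-noise problems.

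All of these algorithms are rotation invariant, and so is a fully connected network trained by SGD from a Gaussian initialization. This suggests the following question:

> *How many samples does it take to match, on every least squares instance, the best rotation-invariant learner for that instance?*

**Our Contributions.** We answer this question up to absolute constants for Gaussian problems. Suppose some rotation-invariant learner has excess risk $\varepsilon\ge\sigma^2/n$ with $n$ samples, and let $\rho=\sigma^2/\varepsilon\le n$.

- Tuned ridge regression has risk $O(\varepsilon)$ with $O(n(1+\rho))$ samples. Thus no rotation-invariant architecture or optimizer gains more than quadratically over it. At low noise, ridge regression is optimal up to constants on every instance.
- For large $\rho$, ridge regression, GD and PCR all need $\Omega(n\rho)$ samples on some instances.
- For large $\rho$, the optimal sample size for a single estimator is $\Theta(n\sqrt{\rho/\log\rho})$. At $\rho=n$ this is $\Theta(n^{3/2}/\sqrt{\log n})$.

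We follow the comparison scheme of [1]. The main new ingredient is a set of instance-dependent lower bounds that hold for all rotation-invariant learners at once, and that have the right form to be matched with upper bounds.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Unnumbered constants $c,C>0$ may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse. We set $\|w\|_H^2=w^\top Hw$ and $\log_+=\max\{\log,0\}$.

## 2 Related Work

**Instance-Based Risk Comparisons.** Dhillon et al. [4] compared PCR with ridge regression in fixed design. The random-design comparisons [1, 2, 3] are the closest to our work. They concern specific estimators, or families of estimators, that are linear in the labels. Our upper bound for ridge regression is a version of the bound of Tsigler and Bartlett [5], which we reprove in the form we need. The value of negative penalties is known from [5, 6].

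**Lower Bounds for Rotation-Invariant Learners.** Rotation invariance is a classical obstacle to learning sparse targets [7, 8, 9, 10]. That literature constructs particular hard problems, and we borrow from it the reduction to inner products. Our bounds apply to every covariance and every target. For isotropic designs, Dicker [11] showed that ridge regression is asymptotically minimax over spheres. Competing with an informed but symmetric algorithm is also an established goal for discrete distributions [12, 13].

**Subsampling and Thresholding.** Our estimator combines Nyström regression [14] with soft thresholding [15], using thresholds that grow with the index as in [16]. Silin and Fan [17] study thresholding in the sample eigenbasis under conditions on the decay of the coefficients. We derive the needed decay from the mere existence of a good invariant learner.

## 3 Problem Setup and Preliminaries

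An instance is a triple $(H,w^*,\sigma)$, where $H\in\mathbb R^{d\times d}$ is positive definite, $d$ is finite but arbitrary, and $\sigma\ge0$. Examples are independent copies of
$$x\sim N(0,H),\qquad y=\langle x,w^*\rangle+\sigma\xi,$$
with $\xi\sim N(0,1)$ independent of $x$. We work in a basis where $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. We write $\theta=H^{1/2}w^*$, $x=H^{1/2}z$, and $X=ZH^{1/2}$ for the design matrix.

**Rotation-Invariant Learners.** A learner $\mathcal A$ is a measurable, possibly randomized rule that maps a training set $(X,y)$ and a query $x$ to a prediction. Its excess risk with $n$ samples is
$$\mathrm{Risk}_n(\mathcal A)=\mathbb E\big(\mathcal A(x;X,y)-\langle x,w^*\rangle\big)^2 .$$

**Definition 3.1.** A learner is *rotation invariant* if $\mathcal A(Qx;XQ^\top,y)$ and $\mathcal A(x;X,y)$ have the same law for all $(x,X,y)$ and all orthogonal $Q$. For a given instance, $\mathrm{OPT}(n)$ is the infimum of $\mathrm{Risk}_n(\mathcal A)$ over such learners.

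The infimum is taken after the instance is fixed, so every design choice may depend on $(H,w^*,\sigma)$. The class contains GD, SGD with any stepsize schedule, PCR, and kernel methods with radial or dot-product kernels. It also contains networks with a fully connected, i.i.d. centered Gaussian first layer, trained by (S)GD with momentum and weight decay [7, 9]. It excludes coordinate-dependent methods such as the Lasso and Adam.

**Ridge Regression and Monotone Filters.** As in [1], the penalty in
$$w_{\rm ridge}(N;\lambda)=X^\top(XX^\top+\lambda I_N)^{\dagger}y$$
may be negative. Let $(\mu_j,v_j)$ be the eigenpairs of $\hat H=X^\top X/N$ with $\mu_j>0$. A *monotone filter* is an estimator
$$\hat w=\sum_j \frac{g(\mu_j)}{N\mu_j}\,v_jv_j^\top X^\top y,\tag{1}$$
where $g$ is nondecreasing and may depend on $X$. Examples are PCR and GD with stepsize at most $1/\|\hat H\|$.

**The Bias Function.** For real $0<k<d$, let $\tau=\tau_k>0$ be the unique solution of
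$$\mathrm{tr}\,\Pi=k,\qquad \Pi:=H^2(H^2+\tau^2I)^{-1}.$$
Define
$$B(k)=\theta^\top(I-\Pi)\theta=\sum_i\frac{\tau^2\theta_i^2}{\lambda_i^2+\tau^2},$$
and set $B(k)=0$ for $k\ge d$. Throughout, $C_0$ is a large absolute integer constant, fixed in Appendix A.3.

## 4 Warm-Up: Noiseless Least Squares Problems

Without noise, implicit regularization gains only constant factors.

**Theorem 4.1 (Instance-wise comparison, noiseless data).** Let $\sigma=0$ and $N\ge8C_0n$. For every instance there is $\lambda\in\mathbb R$ such that, with probability at least $1-Ce^{-cN}$,
$$\|w_{\rm ridge}(N;\lambda)-w^*\|_H^2\lesssim B(C_0n)\lesssim \mathrm{OPT}(n).$$

Wu et al. [2] showed that SGD can be polynomially better than the minimum-norm interpolator on noiseless problems. By Theorem 4.1, a tuned penalty recovers that improvement and every other one available to an invariant learner. This answers their question about noiseless regression within the invariant class, up to constant factors in risk and sample size.

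## 5 Noisy Least Squares Problems

**Theorem 5.1 (Instance-wise comparison, ridge regression).** Let $N\ge8C_0n$. There is $\lambda\in\mathbb R$, depending only on $n$, $N$ and the spectrum of $H$, such that for every $(w^*,\sigma)$, with probability at least $1-Ce^{-cN}$ over $X$,
$$\mathbb E\big[\|w_{\rm ridge}(N;\lambda)-w^*\|_H^2\,\big|\,X\big]\lesssim \mathrm{OPT}(n)+\frac{\sigma^2n}{N}.$$

**Corollary 5.2.** If a rotation-invariant learner has risk at most $\varepsilon$ with $n$ samples, then tuned ridge regression has risk $O(\varepsilon)$, in the sense of Theorem 5.1, whenever
$$N\ge 8C_0\,n\,(1+\sigma^2/\varepsilon).$$
This requirement is $O(n^2)$ for $\varepsilon\ge\sigma^2/n$, and $O(n)$ for $\varepsilon\ge\sigma^2$.

The statement excludes a rare event because a negative penalty can make $XX^\top+\lambda I$ nearly singular. Our penalty is nonnegative once $N\ge\sqrt{C_0nd}$, but negative values cannot be avoided in general. Take $H=\mathrm{diag}(1,d^{-2/3},\dots,d^{-2/3})$ and $w^*=\sigma e_1$, and let $d\to\infty$ with $N$ fixed. Every $\lambda\ge0$ has expected risk $\gtrsim\sigma^2$ by [1, Theorem B.2]. However, $B(2)\to0$, so Lemma 6.2 below gives risk $O(\sigma^2/N)$ with a negative penalty.

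The next theorem shows that Corollary 5.2 is sharp, and that replacing ridge regression by GD or PCR does not help.

**Theorem 5.3 (Worst-case comparison, ridge regression and monotone filters).** Let $A\ge C$ and $A^2\le\rho\le n$. There is an instance with $\|w^*\|_H\le\sigma$ and $\mathrm{OPT}(n)\lesssim\sigma^2/\rho$ with the following property. For each $N$ with $n\le N\le n\rho/A^2$, with probability at least $1/2$ over $X$, every ridge estimator with $\lambda\in\mathbb R$ and every monotone filter satisfies
$$\mathbb E\big[\|\hat w-w^*\|_H^2\,\big|\,X\big]\gtrsim A\sigma^2/\rho .$$

**Thresholded Nyström Regression (TNR).** We now give an estimator with a subquadratic requirement. It receives $N\ge Cn$ examples, and its only parameter is $n$. Put
$$m=n+1,\qquad L=\frac Nn,\qquad j_0=16\Big\lceil \frac{n}{L\log L}\Big\rceil,\qquad \Lambda_j=8\log_+\frac j{j_0}.$$

1. Let $S$ be the span of the first $5C_0n$ inputs, and set aside the next $n$ inputs. The features of an input are its inner products with a basis of $S$.
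2. Run least squares on the features $\Phi$ of the remaining $N'$ examples. Let $\hat\beta$ be the solution, and let $\hat s^2$ be the residual sum of squares divided by $N'-\dim S$.
3. Insert the query at a uniformly random position among the $n$ inputs set aside. This gives $X_+\in\mathbb R^{m\times d}$, with features $\Phi_+$. Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $X_+X_+^\top$, in order of nonincreasing eigenvalue.
4. Compute
$$\hat c_j=u_j^\top\Phi_+\hat\beta,\qquad q_j=u_j^\top\Phi_+(\Phi^\top\Phi)^{-1}\Phi_+^\top u_j,\qquad t_j=\hat s\sqrt{\Lambda_jq_j}.$$
Output the query's coordinate of $\sum_j\tilde c_ju_j$, where $\tilde c_j=\mathrm{sign}(\hat c_j)(|\hat c_j|-t_j)_+$.

The output does not depend on the basis of $S$ and is computable in polynomial time. It is a nonlinear function of the query.

**Theorem 5.4 (Instance-wise comparison, a single estimator).** For every instance and every $N\ge Cn$,
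$$\mathrm{Risk}_N(\mathrm{TNR})\lesssim \mathrm{OPT}(n)+\frac{\sigma^2n^2}{N^2\log(N/n)}+\frac{\sigma^2}{N}.$$
In particular, if $\mathrm{OPT}(n)\le\sigma^2/\rho$ with $2\le\rho\le n$, then $N\ge Cn\sqrt{\rho/\log\rho}$ samples give risk $O(\sigma^2/\rho)$.

This sample size is optimal, including the logarithm.

**Theorem 5.5 (Worst-case comparison, all estimators).** Let $C\le\rho\le n\le N$ and $\sigma>0$. There are a covariance $H$ and a finite set $\mathcal W$ such that:

- every $w^*\in\mathcal W$ has $\|w^*\|_H\le\sigma$ and $\mathrm{OPT}(n)\lesssim\sigma^2/\rho$;
- every learner $\mathcal A$, invariant or not, and even one that knows $(H,\sigma,\mathcal W)$, satisfies
$$\max_{w^*\in\mathcal W}\mathrm{Risk}_N(\mathcal A)\gtrsim\frac{\sigma^2}{\rho}\cdot\frac{n\sqrt{\rho/\log\rho}}{N}.$$

## 6 An Overview of the Proof

Draw $m=n+1$ inputs $X_+=Z_+H^{1/2}$. Let $G=X_+X_+^\top$ be their Gram matrix, with ordered eigenvectors $u_j$. Let $f=Z_+\theta$ be their noiseless labels, and put $c_j=u_j^\top f$.

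**Lemma 6.1 (Lower bounds for invariant learners).** For every instance and every $n\ge1$:

(a) $\mathrm{OPT}(n)\gtrsim\frac kn\min\{B(k),\sigma^2\}$ for all real $k$ with $2\le k\le n$;

(b) $\mathrm{OPT}(n)\gtrsim B(C_0n)$;

(c) $\mathrm{OPT}(n)\ge\frac1m\,\mathbb E\sum_{j=1}^m c_j^2e^{-c_j^2/\sigma^2}$ if $\sigma>0$.

**Lemma 6.2 (Upper bound for ridge regression).** Let $k>0$ and $N\ge8k$. There is $\lambda$, depending only on $k$, $N$ and the spectrum, such that with probability at least $1-Ce^{-cN}$ over $X$,
$$\mathbb E\big[\|w_{\rm ridge}(N;\lambda)-w^*\|_H^2\,\big|\,X\big]\lesssim B(k)+\sigma^2k/N.$$

An invariant learner sees only $G$ and the training labels. For parts (a) and (b), we find motions of the data that preserve these observations and change the query's label. For part (c), we use that the signs of the $c_j$ can be learned only from the labels.

**Proof of Theorems 4.1 and 5.1.** The level $k$ is free in Lemma 6.2 and fixed in Lemma 6.1(b). As in [1], we match them by taking $k=C_0n$. The bias of ridge regression is then $O(\mathrm{OPT}(n))$, and its variance is $O(\sigma^2n/N)$. ∎

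**Proof Sketch of Theorem 5.4.** The regression step estimates each $c_j$ with variance $O(\sigma^2/L)$, up to a bias controlled by part (b). Keeping all $m$ estimates would cost $\sigma^2/L$, as ridge regression does. By part (c), coefficients with $c_j^2\le\frac12\sigma^2\log L$ cost us no more than they cost the best invariant learner. By part (a), only about $\mathrm{OPT}(n)\,n^2/(K\sigma^2\log L)$ larger coefficients have index near $K$. Thresholding beyond $j_0$ therefore costs $O(\mathrm{OPT}(n))$, and the noise that survives it costs $O(\sigma^2j_0/N)$.

**Proof Sketch of Theorems 5.3 and 5.5.** For the first, we place the signal in the smallest eigendirection. A monotone filter must either discard it or fit noise in all other directions. For the second, we separate the eigenvalues widely, so that the inputs nearly identify each eigenvector up to sign. An informed invariant learner then needs one bit per coordinate from the labels, while an uninformed learner must estimate a real number.

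## 7 Conclusions

On Gaussian least squares problems, down to the parametric risk $\sigma^2/n$, rotation-invariant learning gains at most quadratically in sample size over tuned ridge regression. The best single estimator reduces $n^2$ to $n^{3/2}/\sqrt{\log n}$. Our proofs use Gaussianity, and the instances in Theorem 5.5 are very ill-conditioned. Other input distributions, and the optimal inflation at bounded condition number, remain open.

## References

[1] D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster, S. Kakade. The benefits of implicit regularization from SGD in least squares problems. NeurIPS, 2021.

[2] J. Wu, P. Bartlett, S. Kakade, J. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. COLT, 2026.

[3] J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

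[4] P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.

[5] A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.

[6] D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. JMLR, 2020.

[7] A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.

[8] M. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.

[9] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.

[10] M. Warmuth, W. Kotłowski, M. Jones, E. Amid. How rotation invariant algorithms are fooled by noise on sparse targets. ALT, 2025.

[11] L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. Bernoulli, 2016.

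[12] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, A. Suresh. Competitive classification and closeness testing. COLT, 2012.

[13] A. Orlitsky, A. Suresh. Competitive distribution estimation: why is Good–Turing good. NeurIPS, 2015.

[14] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.

[15] D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994.

[16] B. Delyon, A. Juditsky. On minimax wavelet estimators. Applied and Computational Harmonic Analysis, 1996.

[17] I. Silin, J. Fan. Canonical thresholding for nonsparse high-dimensional linear regression. Annals of Statistics, 2022.

[18] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

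[20] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

## A Proof of Lemma 6.1

### A.1 Preliminaries

We use three standard facts about an $M\times p$ matrix $Z$ with independent $N(0,1)$ entries.

**(G1)** [19] Each of the events $s_{\max}(Z)>\sqrt M+\sqrt p+t$ and, for $p\le M$, $s_{\min}(Z)<\sqrt M-\sqrt p-t$ has probability at most $e^{-t^2/2}$. Hence, if $p\le M/4$, all singular values lie in $[\sqrt M/4,\,2\sqrt M]$ with probability at least $1-2e^{-M/32}$.

**(G2)** For diagonal $D\succeq0$, with probability at least $1-e^{-2M}$,
$$\|ZDZ^\top-(\mathrm{tr}D)I\|\lesssim\sqrt{M\,\mathrm{tr}D^2}+M\|D\|.$$
This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere of size $9^M$ [19].

**(G3)** [20] If $M\ge p+2$, then $\mathbb E(Z^\top Z)^{-1}=I/(M-p-1)$. The triangular factor $R$ in the QR decomposition of $Z$ has independent entries, with $R_{jj}>0$, $R_{jj}^2\sim\chi^2_{M-j+1}$, and $R_{jl}\sim N(0,1)$ for $l>j$.

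Fix an invariant learner of finite risk. Averaging over its internal randomness preserves invariance and does not increase the risk. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. We may therefore assume that the prediction is $\psi(G,y)$ for a measurable $\psi$, where
$$Z_+=\begin{pmatrix}Z\\ z^\top\end{pmatrix},\qquad G=Z_+HZ_+^\top,\qquad y=Z\theta+\sigma\xi .$$
The quantity to be predicted is $\theta^\top z$. Our tool is a variant of the van Trees inequality [18].

**Lemma A.1.** Let $\zeta$ be a standard Gaussian vector and let $\mathcal O$ be a smooth map. Let $V$ be a nonzero vector field whose entries are polynomials of degree at most two, with $D\mathcal O(\zeta)V(\zeta)=0$ for all $\zeta$. Then for every vector $a$ and every measurable $\psi$,
$$\mathbb E\big(a^\top\zeta-\psi(\mathcal O(\zeta))\big)^2\ge\frac{(\mathbb E\,a^\top V)^2}{3\,\mathbb E\|V\|^2}.$$

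*Proof.* We may assume that $\psi$ is square integrable under the law of $\mathcal O(\zeta)$ and then, by density, that it is smooth with compact support. Let $J=\zeta^\top V-\mathrm{div}\,V$. The derivative of $\psi\circ\mathcal O$ along $V$ vanishes, so Gaussian integration by parts gives
$$\mathbb E\big[(a^\top\zeta-\psi(\mathcal O(\zeta)))J\big]=\mathbb E\,a^\top V .$$
Integration by parts also gives
$$\mathbb EJ^2=\mathbb E\|V\|^2+\mathbb E\,\mathrm{tr}\big((DV)^2\big)\le\mathbb E\|V\|^2+\mathbb E\|DV\|_F^2 .$$
Expanding in Hermite polynomials of degree at most two shows that $\mathbb E\|DV\|_F^2\le2\,\mathbb E\|V\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of part (a)

Assume $\sigma>0$ and $B:=B(k)>0$, since otherwise there is nothing to prove. Define
$$\Xi=(\Pi-\Pi^2)^{1/2},\qquad b=(I-\Pi)\theta,\qquad h=\Xi\theta .$$
Then $\|b\|^2\le B$, $\|h\|^2\le B$, $H\Xi=\tau\Pi$ and $Hb=\tau h$. Let
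$$\Omega=\tau^{-1}(\Xi zb^\top-bz^\top\Xi),\qquad W=H\Omega=\Pi zb^\top-hz^\top\Xi .$$
We have $W\theta=\Gamma z$, where $\Gamma=B\Pi-hh^\top$. By Cauchy–Schwarz, $hh^\top\preceq B\Pi$. Hence $0\preceq\Gamma\preceq B\Pi$, and
$$\mathrm{tr}\,\Gamma\ge B(k-1),\qquad\|\Gamma\|_F^2\le B^2k .$$

On $\zeta=(Z_+,\xi)$, consider the quadratic field $V$ given by
$$\dot Z_+=Z_+W,\qquad \dot\xi=-Z\Gamma z/\sigma .$$
Since $\Omega$ is antisymmetric, $\dot G=Z_+H(\Omega+\Omega^\top)HZ_+^\top=0$. Also $\dot y=ZW\theta-Z\Gamma z=0$. So the field preserves the observation $(G,y)$, while
$$\mathbb E\,\theta^\top\dot z=\mathbb E\,z^\top\Gamma z\ge Bk/2 .$$
Its three components satisfy
$$\mathbb E\|ZW\|_F^2=n\,\mathbb E\|W\|_F^2\le2nB\,(\mathrm{tr}\,\Pi^2+\mathrm{tr}\,\Xi^2)=2nkB,$$
$$\mathbb E\|W^\top z\|^2\le2B\,\mathbb E(z^\top\Pi z)^2+2\,\mathbb E\big[(h^\top z)^2\|\Xi z\|^2\big]\le6k^2B+6kB,$$
$$\mathbb E\|\dot\xi\|^2=n\|\Gamma\|_F^2/\sigma^2\le nkB^2/\sigma^2 .$$
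Since $k\le n$, Lemma A.1 bounds the risk below by
$$\frac{B^2k^2/4}{3\,(14nkB+nkB^2/\sigma^2)}\gtrsim\frac kn\min\{B,\sigma^2\}.\qquad∎$$

### A.3 Proof of part (b)

Let $k=C_0n$ and assume $B:=B(k)>0$. Condition on $(Z,\xi)$. The prediction then depends on $z$ only through $(ZHz,\,z^\top Hz)$.

Let $P$ be the orthogonal projector onto $\ker(Z\Pi^{1/2})$. Put
$$\varphi=(I-\Pi)^{1/2}\theta,\qquad B'=\|P\varphi\|^2,\qquad r=P\Pi^{1/2}z,\qquad \kappa=\mathbb E_z\|r\|^2=\mathrm{tr}(P\Pi).$$
Here $\|\varphi\|^2=B$ and $\kappa\ge k-n\ge2$. Consider the quadratic field
$$V(z)=(I-\Pi)^{1/2}e(z),\qquad e(z)=(\|r\|^2I-rr^\top)P\varphi .$$
The vector $e$ lies in the range of $P$ and is orthogonal to $r$. Since $HV=\tau\Pi^{1/2}e$, it follows that $ZHV=0$ and $z^\top HV=\tau r^\top e=0$. Thus $V$ preserves the observation. Moreover,
$$\mathbb E_z\,\theta^\top V=B'\kappa-\|\Pi^{1/2}P\varphi\|^2\ge B'\kappa/2,\qquad \mathbb E_z\|V\|^2\le B'\,\mathbb E_z\|r\|^4\le3B'\kappa^2 .$$
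By Lemma A.1, the conditional risk is at least $B'/36$. This holds trivially if $B'=0$.

It remains to compare $B'$ with $B$. For a large enough $C_0\ge16$, (G2) gives $Z\Pi Z^\top\succeq(k/2)I$ with probability at least $3/4$. By Markov's inequality, $\|Z\Pi^{1/2}\varphi\|^2\le4nB$ with probability at least $3/4$. When both events hold,
$$B-B'=\big\|(Z\Pi Z^\top)^{-1/2}Z\Pi^{1/2}\varphi\big\|^2\le8nB/k\le B/2 .$$
The risk is therefore at least $B/144$. ∎

### A.4 Proof of part (c)

Give all $m$ inputs noisy labels $y_+=f+\sigma\xi_+$. Apply the learner $m$ times, each time with one input as the query and the others as the training set. This gives an estimate $\hat f(G,y_+)$ for which $\mathbb E\|\hat f-f\|^2$ equals $m$ times the risk.

Write $G=UDU^\top$ and $f=Uc$. Let $O$ be a Haar orthogonal $m\times m$ matrix, and let $\Sigma$ be a diagonal matrix of uniform signs, independent of each other and of $Z_+$. The matrices $OZ_+$ and $Z_+$ have the same law. Given $Z_+$, both $OU$ and $O\Sigma$ are Haar distributed. Hence $(G,f)$ has the law of $(ODO^\top,O\Sigma c)$.

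In this representation, reveal $O$, $D$ and $c$ to the estimator. What remains is to estimate each sign $\Sigma_{jj}$ from an independent observation with density $p_\pm=N(\pm c_j,\sigma^2)$. By Cauchy–Schwarz, the minimum mean squared error for this sign is
$$\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2=e^{-c_j^2/\sigma^2}.$$
Multiplying by $c_j^2$ and summing over $j$ proves the claim. ∎

## B Proof of the Upper Bounds

### B.1 The head and the tail

Fix $0<k<d$. Split the coordinates into the head $\{i:\lambda_i>\tau\}$, of size $d_h$, and the remaining tail. We use the subscripts $h$ and $t$, and omit terms for an empty block. The definition of $\tau$ gives
$$d_h\le2k,\qquad \mathrm{tr}H_t^2\le2k\tau^2,\qquad \tau^2\|H_h^{-1}\theta_h\|^2+\|\theta_t\|^2\le2B(k).\tag{2}$$

Let $Z$ have $M\ge8k$ rows. For an absolute constant $C_1\ge1$, the following hold together with probability at least $1-Ce^{-cM}$:

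- (E1) The singular values of $Z_h$ lie in $[\sqrt M/4,\,2\sqrt M]$.
- (E2) The matrix $E=Z_tH_tZ_t^\top-(\mathrm{tr}H_t)I$ satisfies $\|E\|\le C_1M\tau$, and $\|Z_tH_t\|^2\lesssim M\tau^2$.
- (E3) $\|Z_tH_t\|_F^2\le8Mk\tau^2$ and $\|Z_t\theta_t\|^2\le4M\|\theta_t\|^2$.

Here (E1) is (G1), and (E2) is (G2) applied to $H_t$ and $H_t^2$. For (E3), any convex combination $Y$ of $\chi^2_M$ variables has $\mathbb Ee^{Y/4}\le2^{M/2}$, so $\mathbb P(Y>4M)\le e^{-M/2}$.

### B.2 Proof of Lemma 6.2

If $k\ge d$, take $\lambda=0$. On the event in (G1), the conditional risk is $\sigma^2\mathrm{tr}(Z^\top Z)^{-1}\le16\sigma^2k/N$.

Otherwise work on (E1)–(E3) with $M=N$, and take
$$\lambda=2C_1N\tau-\mathrm{tr}H_t .$$
By (2), $\mathrm{tr}H_t\le\tau\sqrt{2kd}$, so $\lambda\ge0$ when $N\ge\sqrt{kd}$. The matrix $\Psi=Z_tH_tZ_t^\top+\lambda I$ has its spectrum in $[C_1N\tau,\,3C_1N\tau]$.

Let $\alpha=(Z_hH_hZ_h^\top+\Psi)^{-1}y$. Then $\hat\theta:=H^{1/2}w_{\rm ridge}=HZ^\top\alpha$ and $\Psi\alpha=y-Z_h\hat\theta_h$. Define
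$$\eta=Z_t\theta_t+\sigma\xi,\qquad F=H_h^{-1}+Z_h^\top\Psi^{-1}Z_h,$$
$$T_h=F^{-1}Z_h^\top\Psi^{-1},\qquad T_t=H_tZ_t^\top\Psi^{-1}.$$
Substituting $y=Z_h\theta_h+\eta$ gives
$$\hat\theta_h-\theta_h=T_h\eta-F^{-1}H_h^{-1}\theta_h,\qquad \hat\theta_t=T_t\eta-T_tZ_h(\hat\theta_h-\theta_h).$$

By (E1), $\|F^{-1}\|\lesssim\tau$. Both $T=T_h$ and $T=T_t$ satisfy $\|T\|^2\lesssim1/N$ and $\|T\|_F^2\lesssim k/N$. For $T_h$ this follows from (E1) and $\mathrm{rank}\,T_h\le2k$, and for $T_t$ from (E2) and (E3). Hence
$$\mathbb E\big[\|T\eta\|^2\mid X\big]\lesssim\|\theta_t\|^2+\sigma^2k/N .$$
Since $\|T_tZ_h\|\lesssim1$, (2) now yields $\mathbb E[\|\hat\theta-\theta\|^2\mid X]\lesssim B(k)+\sigma^2k/N$. ∎

### B.3 Two approximation bounds

**Lemma B.1.** Let $S$ be the span of $5k$ independent inputs, where $k\ge1$ is an integer. Then $\Delta=\min_{w\in S}\|w-w^*\|_H^2$ satisfies $\mathbb E\Delta\le2B(k)$.

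*Proof.* If $k\ge d$, then $S=\mathbb R^d$ almost surely. Otherwise take $w=X^\top\alpha$ with $\alpha=Z_h(Z_h^\top Z_h)^{-1}H_h^{-1}\theta_h$. Then $H^{1/2}w=(\theta_h,\,H_tZ_t^\top\alpha)$, and $\alpha$ is independent of $Z_t$. By (G3) and (2),
$$\mathbb E\|w-w^*\|_H^2=\|\theta_t\|^2+\frac{\mathrm{tr}H_t^2}{5k-d_h-1}\|H_h^{-1}\theta_h\|^2\le2B(k).\qquad∎$$

**Lemma B.2.** For each integer $1\le K<m$, with probability at least $1-Ce^{-cm}$,
$$\sum_{j>K}c_j^2\lesssim m\,B(K/8).$$

*Proof.* Let $k=K/8$. If $k\ge d$, the sum is zero, because $f$ lies in the range of $G$ and $\mathrm{rank}\,G\le K$.

Otherwise work on (E1)–(E3) for $Z=Z_+$. We have $G-(\mathrm{tr}H_t)I=Z_hH_hZ_h^\top+E$ and $d_h\le K$. By Weyl's inequality, the eigenvalues of this matrix with index above $K$ lie in $[-\|E\|,\|E\|]$. So every unit vector $u\in\mathrm{span}\{u_j:j>K\}$ satisfies $\|Z_hH_hZ_h^\top u\|\le2\|E\|$. By (E1) and (E2), $\|H_hZ_h^\top u\|\lesssim\tau\sqrt m$. Therefore
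$$|u^\top f|\le\|H_hZ_h^\top u\|\,\|H_h^{-1}\theta_h\|+\|Z_t\theta_t\|\lesssim\sqrt{mB(k)} .$$
Taking the supremum over $u$ proves the lemma. ∎

### B.4 Proof of Theorem 5.4

Write $\mathrm{OPT}=\mathrm{OPT}(n)$, $\ell=\log L$ and $\nu=N'-\dim S$. For $C$ large, we have $\ell\ge2$, $\nu-1\ge N/2$ and $\Lambda_j\le\nu$. Also $\Lambda_j\lesssim\min\{\ell,\log m\}$ for all $j\le m$.

**Step 1: the regression.** Condition on $S$ and choose an $H$-orthonormal basis of it. Let $\beta$ be the coordinates of the $H$-orthogonal projection of $w^*$ onto $S$. By Lemmas B.1 and 6.1(b), the squared projection error satisfies $\mathbb E\Delta\lesssim\mathrm{OPT}$.

The matrices $\Phi$ and $\Phi_+$ are independent and standard Gaussian. The labels in the regression step equal $\Phi\beta$ plus Gaussian noise of variance $s^2=\sigma^2+\Delta$, independent of $\Phi$. Put $c_j'=u_j^\top\Phi_+\beta$. Given $(S,X_+,\Phi)$,
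$$\gamma_j:=\hat c_j-c_j'\sim N(0,s^2q_j),\qquad \hat s^2\sim s^2\chi^2_\nu/\nu,$$
and $\hat s$ is independent of $\gamma_j$. Moreover, $\mathbb E\sum_j(c_j'-c_j)^2=m\,\mathbb E\Delta$.

Let $\omega=\|\Phi_+\|^2$. By (G3) and (G1), for an absolute constant $C_2$,
$$\mathbb E[q_j\mid S,X_+]\le2\omega/N,\qquad \mathbb E[(\omega-C_2n)_+\mid S]\lesssim e^{-n}.\tag{3}$$

**Step 2: the error decomposition.** The position of the query is uniform and independent of $X_+$. So the risk equals $\frac1m\mathbb E\sum_j(\tilde c_j-c_j)^2$.

If a number $c$ is perturbed by at most $t$ and then soft-thresholded at $t$, the result is within $\min\{|c|,2t\}$ of $c$. Soft thresholding is also 1-Lipschitz. Hence
$$|\tilde c_j-c_j|\le\min\{|c_j|,2t_j\}+(|\gamma_j|-t_j)_++|c_j'-c_j|.\tag{4}$$
The last term contributes $O(\mathrm{OPT})$ to the risk.

**Step 3: the surviving noise.** A standard normal $\gamma$ satisfies $\mathbb E(|\gamma|-t)_+^2\le e^{-t^2/2}$. Since $\Lambda_j\le\nu$,
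$$\mathbb E\,e^{-\Lambda_j\chi_\nu^2/(2\nu)}=(1+\Lambda_j/\nu)^{-\nu/2}\le e^{-\Lambda_j/4}=\min\{1,(j_0/j)^2\}.$$
By (3), the middle term of (4) contributes at most a constant times
$$\frac{\sigma^2+\mathbb E\Delta}{Lm}\sum_{j=1}^m\min\{1,(j_0/j)^2\}\lesssim\frac{\sigma^2j_0}{N}+\mathrm{OPT}.$$

**Step 4: the thresholding bias.** By Jensen's inequality and (3),
$$\mathbb E\big[\min\{c_j^2,4t_j^2\}\mid S,X_+\big]\le\min\{c_j^2,\,8\Lambda_js^2\omega/N\}.$$
Now $s^2\omega\le C_2n\sigma^2+\sigma^2(\omega-C_2n)_++\Delta\omega$. The last two summands contribute at most a constant times
$$\frac{\sigma^2e^{-n}\log m}{N}+\frac{\ell}{L}\,\mathbb E\Delta\lesssim\frac{\sigma^2}{N}+\mathrm{OPT}.$$
It remains to bound
$$\frac1m\,\mathbb E\sum_{j>j_0}\min\{c_j^2,\,\Lambda_j\sigma^2/L\}.\tag{5}$$
This is zero if $\sigma=0$, so let $\sigma>0$. Call $j$ *small* if $c_j^2\le\sigma^2\ell/2$, and *large* otherwise.

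For small $j$, the summand in (5) is $\lesssim c_j^2e^{-c_j^2/\sigma^2}$. This is immediate if $c_j^2\le\sigma^2$. Otherwise,
$$c_j^2e^{-c_j^2/\sigma^2}\ge\sigma^2/\sqrt L\gtrsim\sigma^2\ell/L\gtrsim\Lambda_j\sigma^2/L .$$
By Lemma 6.1(c), the small indices contribute $O(\mathrm{OPT})$.

For the large indices, consider the integers $K_i=2^ij_0<m$ with $i\ge0$. Their number is $I\lesssim\min\{\ell,\log m\}$. Let $Y_i$ count the large $j$ in $(K_i,2K_i]$. By Lemma B.2,
$$\mathbb EY_i\lesssim\min\Big\{K_i,\ \frac{mB(K_i/8)}{\sigma^2\ell}\Big\}+me^{-cm}.$$
Since $2\le K_i/8\le n$, Lemma 6.1(a) shows that either $B(K_i/8)\lesssim n\,\mathrm{OPT}/K_i$ or $K_i\lesssim n\,\mathrm{OPT}/\sigma^2$. In both cases,
$$\mathbb EY_i\lesssim\frac{n^2\,\mathrm{OPT}}{K_i\sigma^2\ell}+\frac{n\,\mathrm{OPT}}{\sigma^2}+me^{-cm}.$$
On the $i$-th block, $\Lambda_j\lesssim i+1$. So the large indices contribute to (5) at most a constant times
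$$\frac{\sigma^2}{Lm}\sum_{i<I}(i+1)\,\mathbb EY_i\lesssim\mathrm{OPT}\Big(\frac{n}{L\ell j_0}+\frac{I^2}{L}\Big)+\frac{\sigma^2I^2e^{-cm}}{L}\lesssim\mathrm{OPT}+\frac{\sigma^2}{N}.$$

Altogether, the risk is $\lesssim\mathrm{OPT}+\sigma^2j_0/N$. The theorem follows from $j_0\lesssim1+n/(L\ell)$. ∎

## C Proof of the Worst-Case Comparisons

Both constructions have $d\le n/4$ and $\|\theta\|\le\sigma$. For a sample of size $M\ge n$, let $\mathcal E$ be the event that the singular values of $Z$ lie in $[\sqrt M/4,\,2\sqrt M]$. By (G1), $\mathbb P(\mathcal E^c)\le2e^{-M/32}$. On $\mathcal E$ we have $H/16\preceq\hat H\preceq4H$.

Let $\hat w$ be computed from $n$ samples, and suppose that $x\mapsto\langle x,\hat w\rangle$ is an invariant learner. Then
$$\mathrm{OPT}(n)\lesssim\mathbb E\big[\|\hat w-w^*\|_H^2\,\mathbf 1_{\mathcal E}\big]+\sigma^2/n.\tag{6}$$
To see this, clip the prediction to $[-n\sigma,n\sigma]$, which preserves invariance. Clipping is 1-Lipschitz, and it changes $\langle x,w^*\rangle$ by at most $3\sigma^2/n^2$ in mean square. The event $\mathcal E^c$ contributes $O(n^2\sigma^2e^{-n/32})$.

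### C.1 Proof of Theorem 5.3

Let $k=\lfloor n/A\rfloor$ and $d=k+1$, and take
$$H=\mathrm{diag}(1,\dots,1,1/A),\qquad\theta=ae_d,\qquad a^2=A\sigma^2/\rho .$$
For a sample of size $M\ge n$, order the eigenvalues of $\hat H$ as $\mu_1\ge\dots\ge\mu_d$, and put $b_j=\mu_j\langle v_j,w^*\rangle^2$. An estimator of the form (1), with arbitrary weights $g_j$ depending on $X$, satisfies
$$\mathbb E\big[\|\hat w-w^*\|_{\hat H}^2\mid X\big]=\sum_j(1-g_j)^2b_j+\frac{\sigma^2}{M}\sum_jg_j^2.\tag{7}$$
On $\mathcal E$ we have $\mu_k\ge1/16$, so $\sum_{j\le k}b_j\le16\|\hat Hw^*\|^2$. Since $\hat Hw^*=aH^{1/2}Z^\top Ze_d/M$,
$$\mathbb E\|\hat Hw^*\|^2=a^2\Big(\frac kM+\frac{M+2}{AM}\Big)\le\frac{4a^2}{A}.$$

*The invariant learner.* Take $M=n$, $g_d=1$, and $g_j=0$ for $j\le k$. By (6) and (7),
$$\mathrm{OPT}(n)\lesssim a^2/A+\sigma^2/n\lesssim\sigma^2/\rho .$$

*The lower bound.* Take $M=N$. With probability at least $1/2$, both $\mathcal E$ and $\|\hat Hw^*\|^2\le16a^2/A$ hold. For $A\ge2^{13}$, this gives
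$$b_d\ge a^2/16-256a^2/A\ge a^2/32 .$$
If $g_d\le1/2$, then (7) is at least $a^2/128$.

If $g_d>1/2$, then $g_j>1/2$ for every $j$. For a monotone filter this is immediate. For ridge regression, $g_j=\mu_j/(\mu_j+\lambda/N)$, and $g_d>1/2$ forces $|\lambda|/N<\mu_d\le\mu_j$. In this case (7) is at least
$$\frac{\sigma^2k}{4N}\ge\frac{\sigma^2n}{8AN}\ge\frac{A\sigma^2}{8\rho}.$$
Finally, $\|\cdot\|_H^2\ge\frac14\|\cdot\|_{\hat H}^2$ on $\mathcal E$. ∎

### C.2 Proof of Theorem 5.5

Let
$$d=\Big\lceil\frac{n}{\sqrt{\rho\log\rho}}\Big\rceil,\qquad a^2=\frac{16\sigma^2\log\rho}{n},\qquad H=\mathrm{diag}(\delta,\delta^2,\dots,\delta^d),$$
with $\delta>0$ to be chosen. Let $\mathcal W$ consist of the vectors $H^{-1/2}\theta$ with $\theta\in\{a,\,a+\sigma/\sqrt N\}^d$. Since $\rho\le n$, we have $d\le2n/\sqrt{\rho\log\rho}$. For $\rho\ge C$, it follows that $d\le n/4$ and $\|\theta\|^2\le4da^2\le\sigma^2$.

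*The lower bound.* Given a learner of finite risk, let $\hat\theta=\mathbb E_z[z\,\mathcal A(H^{1/2}z;X,y)]$. By Bessel's inequality, its risk is at least $\mathbb E\|\hat\theta-\theta\|^2$. Neighboring vertices of the cube give $N$-sample laws with Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. Assouad's lemma then bounds the average risk over $\mathcal W$ below by $d\sigma^2/(16N)$. This is the claimed order.

*The invariant learner.* Fix $\theta$ and take $n$ samples. In the rest of this proof, $f=Z\theta$, and $u_1,\dots,u_d$ are the leading eigenvectors of $XX^\top$. Set
$$\hat f=\sum_{j=1}^d\sqrt n\,\theta_j\,\mathrm{sign}(u_j^\top y)\,u_j,\qquad \hat w=X^\dagger\hat f .$$
The prediction $\langle x,\hat w\rangle$ depends only on inner products and labels, so it is invariant. On $\mathcal E$,
$$\|\hat w-w^*\|_H^2=\|Z^\dagger(\hat f-f)\|^2\le16\|\hat f-f\|^2/n .$$

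Keep $(Z,\xi)$ fixed and let $\delta\to0$. With $z_i$ the columns of $Z$, we have $XX^\top=\sum_i\delta^iz_iz_i^\top$. The sum of the first $j$ terms has smallest nonzero eigenvalue at least $\delta^js_{\min}(Z)^2$, and the remainder is $O(\delta^{j+1})$. By the Davis–Kahan theorem, the leading $j$-dimensional eigenspace converges to $\mathrm{span}(z_1,\dots,z_j)$. So, up to sign, $u_j$ converges to the $j$-th column of $Q$ in the QR decomposition $Z=QR$.

The vector $\hat f$ does not depend on these signs, and $\|\hat f\|\le\sqrt n\|\theta\|$. By dominated convergence, $\mathbb E\|\hat f-f\|^2$ tends to its value with the columns of $Q$ in place of the $u_j$.

To bound that value, write $Q^\top f=R\theta=\sqrt n\,\theta+e$. By (G3),
$$\mathbb E(R_{jj}-\sqrt n)^2\le\mathbb E(R_{jj}^2-n)^2/n\le2+d .$$
Adding the off-diagonal terms gives $\mathbb E\|e\|^2\le3d\|\theta\|^2$.

Let $\xi'=Q^\top\xi$, which is standard Gaussian. If the $j$-th sign in $\hat f$ is negative, then $|e_j|\ge\sqrt n\,\theta_j/2$ or $\sigma\xi_j'\le-\sqrt n\,\theta_j/2$. Hence
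$$\big|(Q^\top(\hat f-f))_j\big|\le5|e_j|+2\sqrt n\,\theta_j\,\mathbf 1\{\sigma\xi_j'\le-\sqrt n\,\theta_j/2\}.$$
The event in the indicator has probability at most $e^{-na^2/(8\sigma^2)}=\rho^{-2}$. Therefore
$$\lim_{\delta\to0}\frac1n\mathbb E\|\hat f-f\|^2\lesssim\frac{d\|\theta\|^2}{n}+\frac{\|\theta\|^2}{\rho^2}\lesssim\frac{\sigma^2}{\rho}.$$
There are finitely many $\theta$, so one sufficiently small $\delta$ gives this bound for all of them. By (6), $\mathrm{OPT}(n)\lesssim\sigma^2/\rho$ throughout $\mathcal W$. ∎
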